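# A SHORT PROOF OF THE PREDICTION ERROR BOUNDS FOR GRAPH-TO-SEQUENCE KNOWLEDGE DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential recommender can use a graph model either by mixing in its embeddings or by imitating its predictions. The main theorem of the FROGS paper (Anonymous, 2026) compares both options with the sequential model alone, through three upper bounds on the prediction error and a lower bound for fusion. We give a short, self-contained proof of this theorem. All four inequalities follow from one identity for the difference of two positive numbers, on an event controlled by Markov's inequality. The proof also gives slightly more. The exponential factor in the fusion lower bound improves to a reciprocal-linear one, and the fusion upper bound is obtained without discarding a remainder.

## 1 INTRODUCTION

Sequential recommendation predicts a user's next item from the ordered history of that user. Graph models pool information across users, which lowers variance but introduces bias. Anonymous (2026), hereafter *the FROGS paper*, asks how this information should be passed to a sequential model. Its Theorem 1 shows that direct fusion pays for the mismatch between the two embedding spaces, while the bound for knowledge distillation (KD) has no such term.

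The original proof uses six lemmas and treats upper and lower bounds by different methods. The upper bounds integrate the derivative of softmax along a path. The lower bound centers the score perturbation, estimates a partition function, symmetrizes with an independent copy, and applies the mean value theorem. Fusion is analyzed twice, with a different decomposition for each direction. One decomposition needs an extra concentration bound and leaves an item-embedding remainder, which is then dropped under a consistency assumption.

**Our contributions.** We make two simplifications. First, we obtain both the upper and the lower softmax estimate by summing the identity

$$|x-y|=\max\{x,y\}\left(1-e^{-|\log(x/y)|}\right),\qquad x,y>0,\tag{1}$$

over items. This removes the path integral and the symmetrization. Second, we analyze fusion once, by bounding its distance to the sequential prediction from both sides. This removes the second decomposition and its concentration bound. It also removes the assumptions that the item embeddings are consistent and that the two models have independent errors. What remains is two lemmas of a few lines each and the triangle inequality.

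## 2 RELATED WORK

**Error Bounds for Distillation.** KD in the form considered here is due to Hinton et al. (2015). The model and the theorem come from the FROGS paper, whose proof is the only earlier one we know. We keep its three-part outline, its treatment of the teacher's bias and variance, and its idea of bounding the fusion error from below by comparison with the sequential prediction. The short computations behind these steps are all written out below.

**Perturbation of Softmax.** Upper bounds for softmax perturbations are standard. Sharp versions appear in Cohen & Fausti (2023, Theorem 5.1) and in Wu & Xu (2026, Lemma 1), who also record the likelihood-ratio bound we start from. Sason (2015, Theorem 2), refining a bound of Verdú, bounds total variation from below through the log-likelihood ratio and the function $1-e^{-t}$. Barron & Sheu (1991) compare relative entropy with the second moment of a bounded log-ratio. Our Lemma 1 combines these ideas.

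**Self-concordance and Concentration.** Replacing an exponential factor by $1/(1+t)$ is familiar from the self-concordant analysis of logistic models; see Faury et al. (2020, Lemma 9), who build on Bach (2010). We need only the underlying scalar inequality. Lemma 2 is the textbook exponential-moment argument for sub-Gaussian variables (Vershynin, 2018).

## 3 THE FROGS MODEL

There are $N$ users, indexed by $i$, and $M$ items, indexed by $j$. Their true embeddings are $u_i^*,v_j^*\in\mathbb R^d$. The sequential model learns $\hat u_i^S,\hat v_j^S$, and the graph model learns $\hat u_i^G,\hat v_j^G$. Probabilities and expectations are conditional on the true embeddings and the graph.

### 3.1 Representation Conflict

Let $Q^*$ be the population-optimal orthogonal map from the graph space to the sequential space. We use only that it is orthogonal and non-random. The alignment residual is

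$$\Delta_{\rm align}=\frac1N\sum_i\|r_i\|_2,\qquad r_i=u_i^*-Q^*\mathbb E[\hat u_i^G].$$

### 3.2 Prediction Schemes

The true scores are $s_{ij}^*=\langle v_j^*,u_i^*\rangle$. The learned scores are $\hat s_{ij}^X=\langle\hat v_j^X,\hat u_i^X\rangle$ for $X\in\{S,G\}$. Direct fusion with weight $w\in(0,1]$ uses

$$\hat s_{ij}^{\rm fuse}=\left\langle\hat v_j^S,\ (1-w)\hat u_i^S+wQ^*\hat u_i^G\right\rangle.$$

At temperature $\tau>0$, the map $s\mapsto\operatorname{softmax}(s/\tau)$ turns these scores into distributions $p_i^*,\hat p_i^S,\hat p_i^G,\hat p_i^{\rm fuse}$ over items. The distilled student outputs distributions $\hat p_i^{\rm KD}$, whose distance from the teacher is $\varepsilon_{\rm opt}=\frac1N\sum_i\|\hat p_i^{\rm KD}-\hat p_i^G\|_1$.

## 4 THEORETICAL ANALYSIS

**Notation.** The error of scheme $X$ is $\mathcal E_X=\frac1N\sum_i\|\hat p_i^X-p_i^*\|_1$. The graph has weights $w_{ii'}\ge0$ with $\sum_{i'}w_{ii'}=1$ and $\sum_{i'}w_{ii'}^2=1/\kappa$ for every $i$. Its propagation bias is $b=\frac1N\sum_ib_i$, where $b_i=\|\sum_{i'}w_{ii'}u_{i'}^*-u_i^*\|_2$. For $n$ observations per user, noise scale $\nu$, and $\delta\in(0,1)$, put

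$$\sigma_S^2=\frac\nu n,\qquad\sigma_G^2=\frac{\nu}{n\kappa},\qquad\sigma_w^2=(1-w)^2\sigma_S^2+w^2\sigma_G^2,\qquad\Lambda_\delta^2=d+\log\frac{NM}\delta.$$

The embedding errors are $\zeta_i^S=\hat u_i^S-u_i^*$ and $\zeta_i^G=Q^*(\hat u_i^G-\mathbb E[\hat u_i^G])$. Let $\Omega_K$ be the event that

$$\|\zeta_i^X\|_2\le K\sigma_X\Lambda_\delta\quad\text{and}\quad|\hat s_{ij}^X-\mathbb E[\hat s_{ij}^X]|\le K\sigma_X\Lambda_\delta\qquad\text{for all }i,j\text{ and }X\in\{S,G\}.$$

**Assumptions.** Each of the following is taken from Section 4 or Appendices A–B of the FROGS paper. Appendix B.1 spells out (A3) and matches (A4) with its original wording.

- **(A1) Item norms.** $\|v_j^*\|_2=1$ and $\|\hat v_j^S\|_2\le\bar c_V$ for all $j$.
- **(A2) Mean scores.** $\mathbb E[\hat s_{ij}^S]=s_{ij}^*$ and $\mathbb E[\hat s_{ij}^G]=\langle v_j^*,\sum_{i'}w_{ii'}u_{i'}^*\rangle$.
- **(A3) Noise.** For $X\in\{S,G\}$, each $\zeta_i^X$ has independent $\sigma_X$-sub-Gaussian coordinates, and each $\hat s_{ij}^X-\mathbb E[\hat s_{ij}^X]$ is $\sigma_X$-sub-Gaussian.
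- **(A4) Covariance stability.** There are $\eta>0$ and an absolute constant $K\ge4$ such that, on $\Omega_K$, every user satisfies $\lambda_{\min}\big(\operatorname{Cov}_{j\sim\hat p_i^S}(\hat v_j^S)\big)\ge\eta/(2d)$.

**Theorem 1 (Prediction error bounds; Anonymous, 2026).** *Assume (A1)–(A4). Set $C=\max\{4K,\,6\bar c_V+2\}$ and $c=1/(8\bar c_V)$, and suppose that $\Delta_{\rm align}\ge2C(\sigma_S+\sigma_G)\Lambda_\delta$. Then, with probability at least $1-\delta$, all of the following hold:*

$$\mathcal E_S\le\frac{2C\Lambda_\delta}{\tau}\sqrt{\frac\nu n},\tag{2}$$

$$\frac{c\eta w}{\tau d}\,e^{-2R_{\max}/\tau}\Delta_{\rm align}-\frac{C\sigma_S\Lambda_\delta}\tau\ \le\ \mathcal E_{\rm fuse}\ \le\ \frac C\tau\left(w\Delta_{\rm align}+\sigma_w\Lambda_\delta\right),\tag{3}$$

$$\mathcal E_{\rm KD}\le\frac C\tau\left(b+\sigma_G\Lambda_\delta\right)+\varepsilon_{\rm opt},\tag{4}$$

*where*

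$$R_{\max}=2w\bar c_V\Big(\max_i\|u_i^*\|_2+\max_i\|\mathbb E[\hat u_i^G]\|_2+C(\sigma_S+\sigma_G)\Lambda_\delta\Big).$$

*Moreover, (3) holds with the larger factor $(1+R_{\max}/\tau)^{-1}$ in place of $e^{-2R_{\max}/\tau}$.*

Inequalities (2)–(4) are Eqs. 6–8 of the FROGS paper, and the last sentence of the theorem is new. The original has probability $1-3\delta$ and $c=1/(32\bar c_V)$. Its constant $C$ is unspecified and, like ours, absorbs $\bar c_V$ (its Eqs. 52–53). The proof is in Appendix B.

## 5 CONCLUSIONS

The four FROGS bounds are applications of one two-sided softmax estimate, and that estimate is a sum of copies of (1). This gives a shorter proof with fewer assumptions and a stronger lower bound.

The limitations of the model remain. Unbiased sequential scores, independent noise coordinates and covariance stability are assumed, and we do not claim that trained recommenders satisfy them. We have not optimized the numerical constants.

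## REFERENCES

Anonymous. Graph-to-sequence knowledge distillation method for sequential recommendation. Under review at ICLR 2027, 2026.

Francis Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Andrew R. Barron and Chyong-Hwa Sheu. Approximation of density functions by sequences of exponential families. *The Annals of Statistics*, 19(3):1347–1369, 1991.

Samuel N. Cohen and Eliana Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. *arXiv preprint arXiv:2309.02413*, 2023.

Louis Faury, Marc Abeille, Clément Calauzènes, and Olivier Fercoq. Improved optimistic algorithms for logistic bandits. *arXiv preprint arXiv:2002.07530*, 2020.

Geoffrey Hinton, Oriol Vinyals, and Jeff Dean. Distilling the knowledge in a neural network. *arXiv preprint arXiv:1503.02531*, 2015.

Igal Sason. On reverse Pinsker inequalities. *arXiv preprint arXiv:1503.07118*, 2015.

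Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Lan Wu and Bruce Changlong Xu. Behavioral consistency in machine learning. *arXiv preprint arXiv:2606.07581*, 2026.

## A NOTATION SUMMARY

Table 1: Symbols used in the proofs.

| Notation | Description |
|---|---|
| $r_i,\ \Delta_{\rm align}$ | Population mismatch of user $i$, and its average norm |
| $\hat r_i$ | Realized mismatch $\hat u_i^S-Q^*\hat u_i^G$ |
| $\Omega_K$ | Event that all score and embedding errors are small |
| $a_S,\ a_G$ | Error levels $K\sigma_S\Lambda_\delta$ and $K\sigma_G\Lambda_\delta$ on $\Omega_K$ |
| $D$ | Average $L_1$ distance between fused and sequential predictions |
| $\operatorname{Var}_q(h)$ | Variance of $h_j$ when $j$ is drawn from $q$ |

## B PROOFS FOR THEORETICAL ANALYSIS

### B.1 Details of the Assumptions

**Estimation noise.** A variable $Y$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Lemma 2 uses only the resulting tail bound $\mathbb P(|Y|\ge y)\le2e^{-y^2/(2\sigma^2)}$. The FROGS paper models a graph-side error as $\sum_{i'}w_{ii'}Y_{i'}$, with independent $\sigma_S$-sub-Gaussian $Y_{i'}$. This gives the scale $\sigma_G$ in (A3), because $\prod_{i'}e^{\lambda^2w_{ii'}^2\sigma_S^2/2}=e^{\lambda^2\sigma_G^2/2}$.

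**The event in (A4).** The FROGS paper imposes covariance stability on the part of $\Omega_{K_0}$ where also $\|(1-w)\zeta_i^S+w\zeta_i^G\|_2\le K_0\sigma_w\Lambda_\delta$ for all $i$. Here $K_0$ is a sufficiently large absolute constant. Since $(1-w)\sigma_S+w\sigma_G\le\sqrt2\,\sigma_w$, that event contains $\Omega_4$ once $K_0\ge6$, so (A4) holds with $K=4$. The size of $K_0$ is in fact immaterial: Appendix B.3 argues outcome by outcome, so it applies throughout that event with $K=\max\{K_0,4\}$.

### B.2 Preliminary Lemmas

**Lemma 1 (Two-sided softmax estimate).** *Let $q=\operatorname{softmax}(s/\tau)$ and $q'=\operatorname{softmax}((s+h)/\tau)$, where $\|h\|_\infty\le m$ and $m>0$. Then*

$$\frac{\operatorname{Var}_q(h)}{2m(\tau+2m)}\ \le\ \|q'-q\|_1\ \le\ \frac{4m}\tau.$$

*Proof.* Let $\ell_j=\log(q_j'/q_j)=h_j/\tau-\log\sum_kq_ke^{h_k/\tau}$. Both terms lie in $[-m/\tau,m/\tau]$, so $|\ell_j|\le\rho:=2m/\tau$. For $0\le t\le\rho$, the inequalities $e^{\pm t}\ge1\pm t$ give

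$$\frac{t^2}{\rho(1+\rho)}\le\frac t{1+t}\le1-e^{-t}\le\rho.$$

Taking $t=|\ell_j|$ and using (1),

$$\frac{q_j\ell_j^2}{\rho(1+\rho)}\ \le\ |q_j'-q_j|\ \le\ (q_j+q_j')\rho.$$

Sum over $j$, and note that $\sum_jq_j\ell_j^2\ge\operatorname{Var}_q(\ell)=\operatorname{Var}_q(h)/\tau^2$. □

**Lemma 2 (Uniform noise bound).** *Under (A3), $\mathbb P(\Omega_K)\ge1-\delta$ for every $K\ge4$.*

*Proof.* If $Y$ is $\sigma$-sub-Gaussian, its tail bound gives $\mathbb Ee^{Y^2/(4\sigma^2)}\le1+\int_1^\infty2t^{-2}\,dt=3$. So if $Z$ has at most $d$ independent coordinates of this kind, Markov's inequality for $e^{\|Z\|_2^2/(4\sigma^2)}$ yields

$$\mathbb P\big(\|Z\|_2>4\sigma\Lambda_\delta\big)\le3^de^{-4\Lambda_\delta^2}=\Big(\frac3{e^4}\Big)^d\Big(\frac\delta{NM}\Big)^4\le\frac\delta{4NM}.$$

The event $\Omega_K$ constrains $2N$ such vectors and $2NM$ such scalars, at most $4NM$ in total. Take a union bound. □

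### B.3 Proof of Theorem 1

By Lemma 2, it suffices to prove the bounds at a fixed outcome in $\Omega_K$. Write $a_X=K\sigma_X\Lambda_\delta$ and $\Delta=\Delta_{\rm align}$. The hypothesis on $\Delta$ gives $a_S+a_G\le\Delta/2$.

**Part (a): sequential model.** By (A2), $|\hat s_{ij}^S-s_{ij}^*|\le a_S$ for all $i,j$. Lemma 1 then gives

$$\mathcal E_S\le\frac{4a_S}\tau\le\frac{C\sigma_S\Lambda_\delta}\tau,\tag{5}$$

which implies (2).

**Part (b): direct fusion.** The vector $\hat r_i=\hat u_i^S-Q^*\hat u_i^G$ equals $r_i+\zeta_i^S-\zeta_i^G$, so it lies within $a_S+a_G$ of $r_i$. Hence

$$\frac\Delta2\le\frac1N\sum_i\|\hat r_i\|_2\le\frac{3\Delta}2,\qquad2w\bar c_V\|\hat r_i\|_2\le R_{\max},\tag{6}$$

where the last bound uses $\|r_i\|_2\le\|u_i^*\|_2+\|\mathbb E[\hat u_i^G]\|_2$.

Fusion adds $h_j=-w\langle\hat v_j^S,\hat r_i\rangle$ to the sequential scores of user $i$. By (A1) and (A4),

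$$\|h\|_\infty\le m:=w\bar c_V\|\hat r_i\|_2,\qquad\operatorname{Var}_{\hat p_i^S}(h)=w^2\,\hat r_i^\top\operatorname{Cov}_{j\sim\hat p_i^S}(\hat v_j^S)\,\hat r_i\ge\frac{\eta w^2}{2d}\|\hat r_i\|_2^2.$$

Since $2m\le R_{\max}$, Lemma 1 gives the following, which is trivial if $\hat r_i=0$:

$$\frac{\eta w\|\hat r_i\|_2}{4d\bar c_V(\tau+R_{\max})}\ \le\ \|\hat p_i^{\rm fuse}-\hat p_i^S\|_1\ \le\ \frac{4w\bar c_V\|\hat r_i\|_2}\tau.$$

Let $D$ be the average of the middle term over users. The triangle inequality gives $|\mathcal E_{\rm fuse}-D|\le\mathcal E_S$. With (5) and (6), this becomes

$$\frac{c\eta w\Delta}{d(\tau+R_{\max})}-\frac{4a_S}\tau\ \le\ \mathcal E_{\rm fuse}\ \le\ \frac{6\bar c_Vw\Delta+4a_S}\tau.\tag{7}$$

As $4a_S\le C\sigma_S\Lambda_\delta$, the left side of (7) gives the lower bound with the factor $(1+R_{\max}/\tau)^{-1}$. This factor is at least $e^{-2R_{\max}/\tau}$.

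For the right side, split

$$a_S=wa_S+(1-w)a_S\le\frac{w\Delta}2+K\sigma_w\Lambda_\delta.$$

Then $\tau\mathcal E_{\rm fuse}\le(6\bar c_V+2)w\Delta+4K\sigma_w\Lambda_\delta$, which completes (3).

**Part (c): graph-to-sequence distillation.** By (A1), (A2) and Cauchy–Schwarz, $|\mathbb E[\hat s_{ij}^G]-s_{ij}^*|\le b_i$. Thus $|\hat s_{ij}^G-s_{ij}^*|\le b_i+a_G$. The triangle inequality and Lemma 1 give

$$\mathcal E_{\rm KD}\le\varepsilon_{\rm opt}+\frac1N\sum_i\|\hat p_i^G-p_i^*\|_1\le\varepsilon_{\rm opt}+\frac{4(b+a_G)}\tau,$$

which implies (4). □
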